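# Can an Individual Measure the Imbalance of Her Own Neighborhood? Minimax Risk in Latent Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partial information framework, an individual sees her friends and all of their ties. Her neighborhood imbalance, the offset between the latent center of her friends and that of the network, has so far been computed from the full network. We ask whether she can estimate it herself. We use the logistic inner-product model without covariates, with fixed dimension, bounded parameters, positions that fill out a small ball, and a known degree scale $d\in[n^{1/3+c_0},n^{1-c_0}]$. Here $c_0$ is an arbitrarily small regularity constant.

If her own ties follow the model, she can estimate the imbalance at a polynomial rate, even when she sees a vanishing fraction of the nodes. If we condition on her neighborhood, or allow any fixed error $\eta>0$ in the log-odds of her own ties, uniform consistency is possible exactly when $d\ge n^{1/2-o(1)}$. For $d=n^\gamma$ with $\gamma<1/2$ and $1/(1-2\gamma)$ not an integer, the minimax error for the imbalance vector is asymptotically

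$$
\frac{2Rt}{1+t^2},\qquad t=\tanh(\eta)\Big(\frac{\kappa-1}{\kappa+1}\Big)^{M}.
$$

The formula is exact under conditioning, which corresponds to $\eta=\infty$, and holds within a factor $1-c_0$ for finite $\eta$. The constants $R$ and $\kappa$ bound the positions and the degree heterogeneity in coordinates centered at her friends. The integer $M=\lfloor1/(1-2\gamma)\rfloor$ is, with probability tending to one, the largest number of friends she shares with a stranger.

## 1 Introduction

Latent space models describe a network through unobserved positions of its nodes (Hoff et al., 2002; Ma et al., 2020). Most of their theory presumes access to every tie. Han et al. (2020) instead studied the part of a network visible to one individual, and Wang et al. (2025) fitted a latent space model to such a view. The latter authors introduced an *imbalance measure*, which compares the center of the individual's friends with the center of the population, and proposed it as a diagnostic for the bias of her view.

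This diagnostic would be most useful to the person who holds the view. However, Wang et al. compute it from a fit to the entire network, and suggest covariate proxies when no such fit is available. Their local estimator cannot be substituted: it centers friends and non-friends separately, so its plug-in imbalance is always zero. We ask whether the local view contains the information at all.

The difficulty is that sociable strangers are more likely to appear in the view, and sociability may depend on position in an unknown way. Two kinds of evidence can undo this distortion. Strangers with several ties to the individual's friends reveal moments of the sociability distribution. In addition, the friends are a sample of the population, to the extent that we know how they were chosen. We determine the value of both kinds of evidence and find that their effects multiply.

### 1.1 Related work and preview of contributions

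Existing guarantees for local views concern node-level recovery. Writing $\rho$ for the edge density, the analysis of Han et al. (2020) requires $\rho\gg n^{-1/2}$, and Wang et al. (2025) report the requirement $\rho\ge n^{-1/7}$. Chan and Li (2023) complete a low-rank probability matrix from a set of fully observed rows, when each node has at least order $\log n$ expected ties to that set. Sapargali et al. (2026) derive the likelihood of a snowball sample and fit it under a parametric law for the positions. These works do not give a minimax risk for the imbalance.

Several of our tools come from other problems. Unknown sociability plays the role of capture heterogeneity in population size estimation (Link, 2003). The combination of Chebyshev approximation and moment matching follows Wu and Yang (2019); see also Polyanskiy and Wu (2019) and Davezies et al. (2021). Ali (2026) uses polynomial approximation to obtain sharp logarithmic rates for a latent proportion in Poisson mixtures, and Corollary 1(d) below is a rate of that kind. Bounded errors in selection odds are standard in sensitivity analysis (Tan, 2006; Aronow and Lee, 2013). That knowledge of a selection mechanism can decide uniform consistency goes back to Robins and Ritov (1997).

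Two features distinguish our problem. The friends, through whom all strangers are observed, have unknown positions and may mostly have no ties to each other. Also, moment information and selection information must be combined without loss. Under the assumptions of Section 2.3, we obtain the following results.

- Conditional on the neighborhood, we prove upper and lower risk bounds with the same leading constant (Theorem 1).
- When the individual's own ties follow the model, we estimate the imbalance at a polynomial rate down to $\rho=n^{-2/3+c_0}$ (Theorem 2). The conditional and full likelihoods differ by one row of the adjacency matrix, yet this row changes the sparsity needed for consistency by a power of $n$.
- When that row follows the model up to a log-odds error $\eta$, we prove a product formula for the risk that interpolates between these two cases (Theorem 3).

Table 1 previews the results.

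| Degree $d=n^\gamma$ | $M$ | Conditional | $\eta=\frac12\log3$ | $\eta=0$ |
|---|---|---|---|---|
| $1/3<\gamma<3/8$ | 3 | 0.246 | 0.125 | 0 |
| $3/8<\gamma<2/5$ | 4 | 0.125 | 0.062 | 0 |
| $2/5<\gamma<5/12$ | 5 | 0.062 | 0.031 | 0 |

*Table 1: Limiting minimax error divided by $R$, for $\kappa=3$, as $n\to\infty$ and then $c_0\downarrow0$.*

### 1.2 Outline of the paper

Section 2 defines the model and the risks. Section 3 constructs the estimators, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Materials at the end.

## 2 Problem setup

### 2.1 The local view

The individual is node $0$, and the other nodes form $[n]=\{1,\dots,n\}$. Let $A$ be the adjacency matrix. Her *friends* are $\mathcal S=\{i\in[n]:A_{0i}=1\}$, with $s=|\mathcal S|$. The *strangers* are $\mathcal T=[n]\setminus\mathcal S$. With knowledge depth two, she observes $\mathcal S$ and $(A_{ij})_{i\in\mathcal S,\,j\in[n]}$.

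### 2.2 The latent space model and the imbalance measure

Ties within $[n]$ are independent, with $A_{ii}=0$ and $A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(P_{ij})$, where

$$
\operatorname{logit}P_{ij}=\alpha_i+\alpha_j+z_i^\top z_j,\qquad \alpha_i=\tfrac12\log\rho+\log w_i. \tag{1}
$$

The positions $z_i\in\mathbb R^k$ and the *sociabilities* $w_i>0$ are fixed unknown parameters. Put $d=n\rho$ and $\lambda=d^2/n$. Up to constants, $d$ is the expected degree, and $\lambda$ is the expected number of ties from a stranger to $\mathcal S$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $z_1,\dots,z_n$, and let $\bar z_{\mathcal S}$ be the mean over friends. Our targets are

$$
b=\bar z_{\mathcal S}-\mu\qquad\text{and}\qquad u=b^\top\Sigma b .
$$

The imbalance measure of Wang et al. (2025) is

$$
U_S^2=\frac1n\sum_{j\in[n]}\Big((z_j-\mu)^\top\sum_{i\in\mathcal S}(z_i-\mu)\Big)^2=s^2u.
$$

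They also count the individual herself, which changes $b$ and $u$ by $O(1/s)$.

A translation of all positions can be absorbed into the $\alpha_i$ and leaves $b$ and $u$ unchanged. We place the origin at the center of the friends. All bounds below refer to these coordinates.

### 2.3 Parameter spaces and risks

Fix $k\ge1$, $R>0$ and $\kappa>1$. Fix any $c_0>0$ that is sufficiently small in terms of them. Let $\mathbb B=\{z\in\mathbb R^k:\|z\|\le R\}$. The following assumption holds throughout.

**Assumption 1 (Sparsity and boundedness).** We have $n^{1/3+c_0}\le d\le n^{1-c_0}$. For every $i\in[n]$, $w_i\in[1/\kappa,\kappa]$ and $z_i\in\mathbb B$.

Call $V\subset[n]$ *spread* if some ball of radius $c_0$ inside $\mathbb B$ has the following property. For every $t$ in that ball and every $r\in[n^{-c_0},c_0]$, at least $c_0r^k|V|$ nodes of $V$ satisfy $\|z_i-t\|\le r$. This is a finite-sample version of a density bounded below on a small ball. It implies that the covariance of the positions in $V$ is bounded below by a positive constant times $I$.

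**Setting 1 (Conditional likelihood).** The set $\mathcal S$ is fixed and spread, $c_0d\le s\le d/c_0$, and $\|\bar z_{\mathcal S}\|\le n^{-c_0}$. The positions of the strangers have covariance at least $I/\log n$.

**Setting 2 (Full likelihood with error $\eta\ge0$).** The set $[n]$ is spread. The ties $A_{0i}\sim\mathrm{Bernoulli}(\pi_i)$ are independent of each other and of all other ties, with

$$
\operatorname{logit}\pi_i=\log(\rho w_0w_i)+z_0^\top z_i+\xi_i,\qquad|\xi_i|\le\eta .
$$

The parameters $w_0,z_0,\xi_i$ are unknown, with $|\log w_0|,\|z_0\|\le1/c_0$. The centering condition is $\|\sum_i\pi_iz_i\|\le n^{-c_0}\sum_i\pi_i$.

When $\eta=0$, the individual obeys model (1) like everyone else.

An estimator may use $n,\rho,k,R,\kappa,c_0$ and $\eta$. It returns $(\hat z_i)_{i\in\mathcal S}$, $\hat b$ and $\hat u$. Positions are defined only up to an orthogonal map, so let $O$ be the orthogonal matrix minimizing $\sum_{i\in\mathcal S}\|\hat z_i-Oz_i\|^2$, with a fixed rule for ties. In each setting, the minimax risks are

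$$
\mathcal R_b=\inf\sup\mathbb E\|\hat b-Ob\|,\qquad\mathcal R_u=\inf\sup\mathbb E|\hat u-u|,
$$

where the infimum is over estimators and the supremum is over all configurations allowed by the setting.

### 2.4 Notation

Write $x_i=(\log w_i,z_i)$ and $W_{ij}=w_iw_je^{z_i^\top z_j}$, so that $P_{ij}=\rho W_{ij}/(1+\rho W_{ij})$. The average over $[n]$ is $\mathbb E_n$. Define

$$
\vartheta=\frac{\kappa-1}{\kappa+1},\qquad\tau=\tanh\eta,\qquad\Phi(t)=\frac{2t}{1+t^2}.
$$

Positive constants $c,C$ may change between lines. They depend only on $k,R,\kappa,c_0,\eta$ and the constant $\delta$ of Section 4. An event holds w.h.p. if its probability is at least $1-n^{-c}$ for large $n$, uniformly over the setting.

## 3 Parameter estimation

We split $\mathcal T$ at random into halves $\mathcal T_1$ and $\mathcal T_2$. The bandwidths $h_1$ and $h$ are small negative powers of $n$, specified in the proofs.

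The first step locates the friends. Common neighbors show which friends are alike, and we pool the scarce ties within $\mathcal S$ over similar friends. This adapts the neighborhood smoothing of Zhang et al. (2017).

**Algorithm 1 (Locating the friends).**

1. For distinct $i,l\in\mathcal S$, set $\tilde K_{il}=(\rho^2|\mathcal T_1|)^{-1}\sum_{j\in\mathcal T_1}A_{ij}A_{lj}$. Set $\tilde K_{ii}=0$. Let $\hat K$ be the truncated singular value decomposition of $\tilde K$ of rank $r_n=(\lceil\log n\rceil+1)^k$.
2. Set $\hat D_{il}=\hat K_{ii}+\hat K_{ll}-2\hat K_{il}$ and $\mathcal N_i=\{l\in\mathcal S:\hat D_{il}\le h_1^2\}$.
3. Let $\hat W_{ii'}$ be the average of $A/\rho$ over $\mathcal N_i\times\mathcal N_{i'}$, truncated to $[\kappa^{-2}e^{-R^2},\kappa^2e^{R^2}]$. Let $\hat\Theta$ be its entrywise logarithm.
4. With $J=I-\mathbf 1\mathbf 1^\top/s$, let $\hat Z\hat Z^\top$ be the best positive semidefinite approximation to $J\hat\Theta J$ of rank at most $k$, in Frobenius norm. Let $\hat z_i$ be row $i$ of $\hat Z$. Let $\log\hat w_i$ be the mean of row $i$ of $\hat\Theta$ minus half the grand mean.
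5. Project each $\hat z_i$ onto $\mathbb B$ and each $\hat w_i$ onto $[1/\kappa,\kappa]$.

The second step estimates the distribution of positions weighted by $w^m$. It uses strangers with $m$ ties to $\mathcal S$, without locating any of them.

**Algorithm 2 (Weighted distributions).** Let $\Gamma=h\mathbb Z^k\cap\mathbb B$. For $m=1,\dots,M$:

1. For $t\in\Gamma$, let $\mathcal I_m(t)$ be the set of ordered $m$-tuples $I$ of distinct friends with $\|\sum_{i\in I}\hat z_i-mt\|\le h$. Call $t$ *admissible* if $|\mathcal I_m(t)|\ge h^{k+1}s^m$.
2. For admissible $t$, let $\hat\Lambda_m(t)$ be the average over $j\in\mathcal T_2$ of
$$
Y_j=\frac1{|\mathcal I_m(t)|}\sum_{I\in\mathcal I_m(t)}\ \prod_{i\in I}\frac{A_{ij}}{\rho\hat w_i}.
$$
3. Among nonnegative measures $G$ on $\Gamma$ of mass at most $\kappa^m$, let $\hat G_m$ minimize the maximum over admissible $t$ of $|\int e^{mt^\top z}dG-\hat\Lambda_m(t)|$.

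It remains to remove the weighting. With $T_M$ the Chebyshev polynomial of degree $M$, define

$$
q(w)=\frac{T_M\big((\kappa+\kappa^{-1}-2w)/(\kappa-\kappa^{-1})\big)}{T_M\big((\kappa+\kappa^{-1})/(\kappa-\kappa^{-1})\big)}=1-\sum_{m=1}^Mq_mw^m .
$$

The denominator equals $(\vartheta^M+\vartheta^{-M})/2$, so

$$
\varepsilon:=\max_{[1/\kappa,\kappa]}|q|=\Phi(\vartheta^M).
$$

**Algorithm 3 (Estimating the imbalance).** Let $\hat H=\sum_mq_m\hat G_m$. Form a signed measure $\hat F$ as follows.

(a) *In Setting 1*, take $\hat F=\hat H$.

(b) *In Setting 2 with $\eta=0$*, take $M=1$ and $\hat v=\int z\,d\hat G_1/\int d\hat G_1$. Let $\hat t$ minimize $\log\sum_{i\in\mathcal S}e^{t^\top\hat z_i}-t^\top\hat v$ over $\|t\|\le1/c_0$. Let $\hat F$ be the probability measure with mass proportional to $e^{\hat t^\top\hat z_i}/\hat w_i$ at $\hat z_i$. This is calibration in the sense of Deville and Särndal (1992).

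(c) *In Setting 2 with $\eta>0$*, let $(\psi_l)$ be the partition of unity formed by products of tent functions on a grid of mesh $\ell_n=1/\log\log n$. With the convention $0/0=0$, set

$$
y_l=\frac{\sum_{i\in\mathcal S}\psi_l(\hat z_i)\,q(\hat w_i)/\hat w_i}{\varepsilon\sum_{i\in\mathcal S}\psi_l(\hat z_i)/\hat w_i},\qquad
\bar y_l=\frac{(1-\tau^2)y_l}{1-\tau^2y_l^2},\qquad
\chi_l=\frac1{1-\varepsilon\bar y_l}.
$$

Let $\tilde\chi$ be a best uniform approximation on $\mathbb B$ to $\chi=\sum_l\chi_l\psi_l$ by a polynomial of degree at most $\sqrt{\log n}-2$. Take $d\hat F=\tilde\chi\,d\hat H$.

In all cases, let $\hat\mu$ be the projection of $\int z\,d\hat F$ onto $\mathbb B$, and let $\hat V=\int zz^\top d\hat F$. Return $\hat b=-\hat\mu$, and return $\hat u=\hat\mu^\top\hat V\hat\mu-\|\hat\mu\|^4$ truncated to $[0,4R^4]$.

## 4 Theoretical results

Fix $\delta\in(0,1)$. The upper and lower bounds use, respectively, the following conditions on $M$:

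$$
\text{(U)}\quad(M/\lambda)^M\le n^{1-\delta},\qquad\qquad\text{(L)}\quad\big((M+1)/\lambda\big)^{M+1}\ge n^{1+\delta}.
$$

Informally, (U) says that many strangers have at least $M$ ties to $\mathcal S$, and (L) says that none has more than $M$.

### 4.1 Results for the conditional likelihood

The next two lemmas control Algorithms 1 and 2.

**Lemma 1.** *In Setting 1, there is $c_1>0$ such that w.h.p.*

$$
\frac1s\sum_{i\in\mathcal S}\big(|\log\hat w_i-\log w_i|^2+\|\hat z_i-Oz_i\|^2\big)\le n^{-c_1}.
$$

**Lemma 2.** *In Setting 1, there is $c_2>0$ with the following property. If $1\le M\le c_2\log n$ and (U) holds, then w.h.p., for every $m\le M$ and every polynomial $p$ of degree at most $\sqrt{\log n}$,*

$$
\Big|\int p\,d\hat G_m-\mathbb E_n[w^mp(Oz)]\Big|\le n^{-c_2}\sup_{\mathbb B}|p| .
$$

**Theorem 1 (Conditional likelihood).** *In Setting 1, there is $c_*>0$ such that the following hold uniformly over $1\le M\le c_*\log n$.*

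*(i) Under (U), Algorithm 3(a) gives $\mathcal R_b\le(1+o(1))R\,\Phi(\vartheta^M)$ and $\mathcal R_u\le C\vartheta^M$.*

*(ii) Under (L), $\mathcal R_b\ge(1-o(1))R\,\Phi(\vartheta^M)$ and $\mathcal R_u\ge c\vartheta^M$.*

**Remark 1.** The lower bound holds even if the friends' parameters are revealed. Thus, when (U) and (L) both hold, having to locate the friends costs nothing to first order. The lower bound also applies to the model with covariates, since their coefficient may be zero.

### 4.2 Results for the full likelihood

When the neighborhood is random, averages over friends carry information about the population.

**Lemma 3.** *In Setting 2 with fixed $\eta\in[0,\infty)$, w.h.p. the conditions of Setting 1 hold with a smaller constant in place of $c_0$. Moreover, w.h.p.,*

$$
\frac1d\sum_{i\in\mathcal S}\frac{g(x_i)}{w_i}=w_0\,\mathbb E_n\big[e^{z_0^\top z+\xi}g(x)\big]+O(n^{-c}) \tag{2}
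$$

*uniformly over functions $g$ whose supremum norm and Lipschitz constant are at most $(\log n)^3$.*

In Setting 2 we tune Algorithms 1 and 2 with this smaller constant. Lemmas 1 and 2 then apply conditionally on $\mathcal S$.

**Theorem 2 (Full likelihood).** *In Setting 2 with $\eta=0$, Algorithm 3(b) gives $\mathcal R_b+\mathcal R_u\le n^{-c}$ for large $n$.*

**Remark 2.** The view contains $O(d^2)$ nodes. At the sparse end of Assumption 1, the individual therefore finds the center of the whole network after seeing only $O(n^{2/3+2c_0})$ of its members.

### 4.3 Results when the individual departs from the model

**Theorem 3 (Product formula).** *In Setting 2 with fixed $\eta\in(0,\infty)$, there is $c_*>0$ such that the following hold uniformly over $1\le M\le c_*\log n$.*

*(i) Under (U), Algorithm 3(c) gives $\mathcal R_b\le(1+o(1))R\,\Phi(\vartheta^M\tanh\eta)$ and $\mathcal R_u\le C\vartheta^M$.*

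*(ii) Under (L), $\mathcal R_b\ge(1-c_0-o(1))R\,\Phi(\vartheta^M\tanh\eta)$ and $\mathcal R_u\ge c\vartheta^M$.*

**Remark 3.** On the scale $\Phi^{-1}(\mathcal R_b/R)$, each mutual friend contributes a factor $\vartheta$, and knowledge of the individual's own choices contributes a factor $\tanh\eta$. Since $\vartheta=\tanh(\frac12\log\kappa)$, knowing her odds up to a factor $\sqrt\kappa$ is worth one more mutual friend.

**Remark 4.** The proof of (i) uses only that $z\mapsto z_0^\top z$ is bounded and Lipschitz. The bound therefore holds for any unknown preference over positions with a fixed bound and Lipschitz constant. The first-order error comes from how she chooses among people at the same position.

**Corollary 1.** *Consider Setting 1, or Setting 2 with fixed $\eta>0$. Let $\mathcal R$ be either $\mathcal R_b$ or $\mathcal R_u$.*

*(a) Suppose $d=n^\gamma$, where $1/3+c_0\le\gamma<1/2$ and $1/(1-2\gamma)$ is not an integer. Let $M=\lfloor1/(1-2\gamma)\rfloor$. In Setting 1, $\mathcal R_b\to R\Phi(\vartheta^M)$. In Setting 2, all limit points of $\mathcal R_b/\{R\Phi(\vartheta^M\tanh\eta)\}$ lie in $[1-c_0,1]$.*

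*(b) $\mathcal R\to0$ if and only if $\liminf\log d/\log n\ge1/2$.*

*(c) $\mathcal R=O(n^{-a})$ for some $a>0$ if and only if $\liminf d^2/(n\log n)>0$.*

*(d) If $\lambda\ge n^{-o(1)}$ and $\lambda=o(\log n)$, then*

$$
\log\mathcal R=-(1+o(1))\,\frac{\log(1/\vartheta)\,\log n}{\log(\lambda^{-1}\log n)}.
$$

In case (a), a stranger has at least $m$ ties to $\mathcal S$ with probability of order $\lambda^m$, independently of other strangers given $\mathcal S$. Hence, with probability tending to one, $M$ is the largest number of friends that the individual shares with a stranger.

## 5 Discussion

Under our assumptions, the imbalance measure can be estimated from the view that it is meant to diagnose. When degrees are polynomially smaller than $\sqrt n$, uniform consistency rests on the model for the individual's own ties. Any fixed uncertainty about that one row leaves an error that does not vanish, and Theorem 3 gives its size.

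The results are asymptotic, and the algorithms were designed for proof and have not been tested on data. We have not optimized the exponent in Theorem 2 or determined the limit when $1/(1-2\gamma)$ is an integer. The upper bounds use known $\rho$, $R$, $\kappa$ and $\eta$. They do not cover covariates, degrees $d\le n^{1/3}$, or block models, whose positions are not spread.

## Supplementary Materials

We use the standard fact that a polynomial of degree $D\ge1$, bounded by one on a fixed ball or interval, has coefficients of total absolute value at most $C^D$. In particular, $\sum_m|q_m|\le C^M$.

No constant below depends on $M$. We choose $c_*$ last, so small that each of the finitely many terms of the form $C^Mn^{-c}$ is $o(\vartheta^M)$. Since the losses of our estimators are bounded, events of probability $n^{-c}$ can then be ignored.

### A Proof of Lemma 1

Take $h_1=n^{-c_0/(2k+12)}$. By Hoeffding's inequality for sampling without replacement, the positions in $\mathcal T_1$ have covariance at least $I/(2\log n)$ w.h.p. Condition on such a split, and define

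$$
K_{il}=\frac1{|\mathcal T_1|}\sum_{j\in\mathcal T_1}W_{ij}W_{lj},\qquad D_{il}=K_{ii}+K_{ll}-2K_{il}.
$$

The $W_{ij}$ are bounded above and away from zero. So $D_{il}$ is comparable to the average over $\mathcal T_1$ of $\{\log(w_i/w_l)+(z_i-z_l)^\top z_j\}^2$. Splitting this average into a squared mean and a variance gives

$$
\frac c{\log n}\|x_i-x_l\|^2\le D_{il}\le C\|x_i-x_l\|^2. \tag{S.1}
$$

*Step 1: distances.* For $j\in\mathcal T_1$, let $a_j=(A_{ij})_{i\in\mathcal S}$, $N_j=\mathbf 1^\top a_j$ and $X_j=a_ja_j^\top-\operatorname{diag}(a_j)$. Then $\|X_j\|_{\rm op}\le N_j$ and $X_j^2\mathbf 1=(N_j-1)^2a_j$. The norm of a symmetric matrix with nonnegative entries is at most its largest row sum, so

$$
\|\mathbb EX_j^2\|_{\rm op}\le C\rho(\lambda+\lambda^2).
$$

Chernoff's bound gives $\mathbb E\max_jN_j^2\le C(\lambda+\log n)^2$.

For independent centered symmetric $s\times s$ matrices $X_j'$, Tropp (2016) proves

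$$
\mathbb E\Big\|\sum_jX_j'\Big\|_{\rm op}\le C\Big(\log s\,\Big\|\sum_j\mathbb EX_j'^2\Big\|_{\rm op}\Big)^{1/2}+C\log s\,\big(\mathbb E\max_j\|X_j'\|_{\rm op}^2\big)^{1/2}.
$$

Apply this to $X_j'=X_j-\mathbb EX_j$. The entries of $\mathbb E\tilde K-K$ are $O(\rho)$ off the diagonal and $O(1)$ on it. Since $d\lambda\ge n^{3c_0}$,

$$
\frac{\mathbb E\|\tilde K-K\|_{\rm op}}s\le C\bigg\{\sqrt{\frac{(1+\lambda)\log n}{d\lambda}}+\frac{(\lambda+\log n)\log n}{d\lambda}+\rho+\frac1s\bigg\}\le Cn^{-c_0}.
$$

Expanding $e^{z_i^\top z_j}$ to order $\lceil\log n\rceil$ gives a matrix $K'$ of rank at most $r_n$ whose entries are within $1/n$ of those of $K$. The matrix $\hat K-K'$ has rank at most $2r_n$ and operator norm at most $2\|\tilde K-K'\|_{\rm op}$. Every $s\times s$ matrix $Y$ satisfies $\sum_i|Y_{ii}|\le\|Y\|_*$ and $\sum_{i,l}|Y_{il}|\le s\|Y\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Markov's inequality now gives, w.h.p.,

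$$
\frac1{s^2}\sum_{i,l}|\hat D_{il}-D_{il}|\le\frac{16r_n}s\|\tilde K-K'\|_{\rm op}+\frac4n\le n^{-c_0/2}=h_1^{k+6}. \tag{S.2}
$$

*Step 2: smoothing.* Call a friend $i$ *typical* if both of the following hold:

- At most $sh_1^{k+3}$ friends $l$ have $|\hat D_{il}-D_{il}|>h_1^2/2$.
- At least $sh_1^{k+2}$ friends $l$ have $D_{il}\le h_1^2/2$.

By (S.2), the first condition fails for at most $2h_1s$ friends. For the second, partition the range of $x$ into $Ch_1^{-k-1}$ cells of diameter $ch_1$. By (S.1), the condition can fail only in cells holding fewer than $sh_1^{k+2}$ friends. These cells hold at most $Ch_1s$ friends in total.

For typical $i$, we have $|\mathcal N_i|\ge sh_1^{k+2}/2$. By (S.1), all but a fraction $2h_1$ of the members $l$ of $\mathcal N_i$ satisfy $\|x_l-x_i\|\le Ch_1\sqrt{\log n}$.

The sets $\mathcal N_i$ are independent of the ties within $\mathcal S$. Given these sets, for typical $i,i'$, the untruncated $\hat W_{ii'}$ has bias

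$$
O\big(h_1\sqrt{\log n}+\rho+1/|\mathcal N_i|\big)
$$

and variance at most $C/(\rho s^2h_1^{2k+4})\le Cn^{-2c_0}$. Truncation does not increase the error, and it bounds the error for all other pairs. Hence w.h.p.

$$
\frac1{s^2}\sum_{i,i'\in\mathcal S}(\hat\Theta_{ii'}-\log W_{ii'})^2\le n^{-c}. \tag{S.3}
$$

*Step 3: positions.* Let $Z$ have rows $z_i^\top$, $i\in\mathcal S$. Double centering of $(\log W_{ii'})$ gives $JZZ^\top J$. By (S.3), $\|\hat Z\hat Z^\top-JZZ^\top J\|_F\le sn^{-c}$. Lemma 5.4 of Tu et al. (2016) states that, for $s\times k$ matrices $U$ and $X$,

$$
\min_{Q\text{ orthogonal}}\|U-XQ\|_F^2\le\frac{\|UU^\top-XX^\top\|_F^2}{2(\sqrt2-1)\sigma_k^2(X)}.
$$

Since $\mathcal S$ is spread, $\sigma_k^2(JZ)\ge cs$. The rows of $JZ$ and $Z$ differ by at most $n^{-c_0}$. This proves the bound on positions for some orthogonal matrix.

The mean of row $i$ of $(\log W_{ii'})$, minus half the grand mean, is $\log w_i+O(n^{-c_0})$. So (S.3) also gives the bound on sociabilities. The final projections do not increase the errors, and neither does passing to the minimizing matrix $O$. ∎

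### B Proof of Lemma 2

Condition on the split and on the ties used by Algorithm 1, and assume the conclusion of Lemma 1. The ties between $\mathcal S$ and $\mathcal T_2$ keep their original law. Rotate coordinates so that $O=I$.

Take $h=n^{-c}$ with $c$ so small that

$$
h^{k+6}\ge n^{-c_1},\qquad h^{k+2}\ge\max(\rho,1/s),\qquad h\ge2n^{-c_0},\qquad h^{3k+5}\ge n^{-\delta}.
$$

Step 3 below gives a constant $\theta\in(0,1)$ that does not depend on $h$. We take $c_2$ so small that every factor $C^M$ in this proof is at most $h^{-\theta^k/2}$.

Call a friend *bad* if $\|(\log\hat w_i,\hat z_i)-x_i\|>h^2$. At most $sh^{k+2}$ friends are bad.

*Step 1: admissible points.* Let $t_0$ be the center of the ball in the spread condition, and let $t\in\Gamma$ satisfy $\|t-t_0\|\le c_0/2$. Draw $i_1,\dots,i_m$ independently and uniformly from $\mathcal S$, and put $E_l=\sum_{l'\le l}(z_{i_{l'}}-t)$.

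If $\|E_{l-1}\|\le c_0/2$, then $t-E_{l-1}$ lies in the ball. So $\|E_l\|\le r$ has conditional probability at least $c_0r^k$ for each $r\in[n^{-c_0},c_0]$. Using $r=c_0/2$ for $l<m$ and $r=h/2$ for $l=m$ gives

$$
\mathbb P(\|E_m\|\le h/2)\ge C^{-m}h^k.
$$

Discard tuples with a bad or repeated member. Since $mh^2\le h/2$, the rest belong to $\mathcal I_m(t)$. Thus

$$
|\mathcal I_m(t)|/s^m\ge C^{-m}h^k-mh^{k+2}-m^2/s\ge h^{k+1},
$$

and every such $t$ is admissible.

*Step 2: Laplace transforms.* Let $G_m=|\mathcal T_2|^{-1}\sum_{j\in\mathcal T_2}w_j^m\delta_{z_j}$, where $\delta_z$ denotes a point mass. Let $t$ be any admissible point. At most a fraction $mh$ of the tuples in $\mathcal I_m(t)$ have a bad member. For every other tuple,

$$
\prod_{i\in I}\frac{P_{ij}}{\rho\hat w_i}=w_j^me^{mt^\top z_j}(1+O(h)).
$$

All these products are at most $C^m$, including those with bad members. Therefore

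$$
\Big|\mathbb E\hat\Lambda_m(t)-\int e^{mt^\top z}dG_m\Big|\le C^mh .
$$

Write $N_j=\sum_{i\in\mathcal S}A_{ij}$, and let $(N)_m$ be the falling factorial. We have $Y_j\le C^mh^{-k-1}\lambda^{-m}(N_j)_m$ and $\mathbb E(N_j)_l\le(C\lambda)^l$. Also

$$
(N)_m^2=\sum_{l=0}^m\binom ml^2\,l!\,(N)_{2m-l}.
$$

By (U), $l!/\lambda^l\le\max\{1,(M/\lambda)^M\}\le n^{1-\delta}$ for $l\le M$. Hence $\operatorname{Var}\hat\Lambda_m(t)\le C^mh^{-2k-2}n^{-\delta}$.

There are at most $CMh^{-k}$ pairs $(m,t)$. By Chebyshev's inequality, all the $\hat\Lambda_m(t)$ lie within $h$ of their means, except with probability at most $C^Mh^{-3k-4}n^{-\delta}\le h^{1/2}$.

Rounding the atoms of $G_m$ coordinatewise toward zero gives a feasible measure in Algorithm 2, with objective value at most $C^mh$. So the entire function

$$
f(t)=\int e^{mt^\top z}\,d(\hat G_m-G_m)
$$

satisfies $|f|\le C^mh$ at all admissible points. Its gradient on $\mathbb B$ is at most $C^m$. By Step 1, $|f|\le C^mh$ on the real cube with center $t_0$ and half-side $c_0/(4\sqrt k)$.

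*Step 3: moments.* We use the following case of the two-constants theorem (Ransford, 1995, Section 4.3). Suppose a holomorphic function is bounded by $1$ on a disc, and by $h\le1$ on a segment centered at the center of the disc. Then it is bounded by $h^\theta$ on the concentric disc of half the radius. The exponent $\theta\in(0,1)$ depends only on the ratio of the segment's length to the radius.

We have $|f|\le C^m$ on the complex polydisc of radius $2(R+1)$ about $t_0$. Apply the theorem to one coordinate at a time. This gives $|f|\le C^mh^{\theta^k}$ on the polydisc of radius $R+1$ about $t_0$, which contains the unit polydisc. Cauchy's estimate at the origin yields, for every multi-index $\beta$,

$$
\Big|\int z^\beta\,d(\hat G_m-G_m)\Big|\le\beta!\,h^{\theta^k/2}.
$$

For $|\beta|\le\sqrt{\log n}$, both $\beta!$ and $C^{|\beta|}$ are $n^{o(1)}$. The coefficient bound then proves the claim with the average over $\mathcal T_2$ in place of $\mathbb E_n$.

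Finally, apply Hoeffding's inequality over the random split to the functions $w^mz^\beta$, in the original coordinates. W.h.p. their averages over $\mathcal T_2$ and $[n]$ differ by at most $C^Mn^{o(1)}(n^{-1/3}+\rho)$. The resulting bound for polynomials is invariant under rotation. Decreasing $c_2$ if necessary completes the proof. ∎

### C Proof of Lemma 3

We have $\pi_i=\rho w_0w_ie^{z_0^\top z_i+\xi_i}(1+O(\rho))$, which is of order $\rho$. For any fixed family of at most $n$ sets $V\subset[n]$, Bernstein's inequality gives w.h.p.

$$
\Big||\mathcal S\cap V|-\sum_{i\in V}\pi_i\Big|\le d^{2/3}\quad\text{for every }V\text{ in the family}.
$$

First use the cells of a partition of the range of $x$ with mesh $n^{-c}$, for small $c$. Approximating $g(x)/w$ by a constant on each cell proves (2). The choices $g=w$ and $g=wz$ show that $s$ is of order $d$ and that $\|\bar z_{\mathcal S}\|\le n^{-c}$.

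Next use balls with dyadic radii at least $n^{-c}/4$, centered at an $n^{-c_0}$-net of the ball in the spread condition. For small $c$, this shows that $\mathcal S$ is spread with a smaller constant. Since $s/n\to0$, the strangers inherit the lower bound on the population covariance. ∎

### D Proofs of the upper bounds

Work on the events of the relevant lemmas, and rotate so that $O=I$. Let $V=\mathbb E_n[zz^\top]$. Since $\|\bar z_{\mathcal S}\|\le n^{-c}$,

$$
b=-\mu+O(n^{-c}),\qquad u=\mu^\top V\mu-\|\mu\|^4+O(n^{-c}).
$$

It follows that

$$
\|\hat b-b\|\le\|\hat\mu-\mu\|+n^{-c},\qquad|\hat u-u|\le C\big(\|\hat\mu-\mu\|+\|\hat V-V\|_{\rm op}+n^{-c}\big).
$$

So it suffices to bound $\int p\,d\hat F-\mathbb E_n[p(z)]$ for $p(z)=z$ and $p(z)=zz^\top$. Under (U), Lemma 2 gives

$$
\int p\,d\hat H=\mathbb E_n[(1-q(w))p(z)]+o(\varepsilon) \tag{S.4}
$$

uniformly over polynomials of degree at most $\sqrt{\log n}$ that are bounded by $C$ on $\mathbb B$.

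**Proof of Theorem 1(i).** Since $|q(w_i)|\le\varepsilon$, equation (S.4) gives $\|\hat\mu-\mu\|\le(1+o(1))R\varepsilon$ and $\|\hat V-V\|_{\rm op}\le C\varepsilon$. ∎

**Proof of Theorem 2.** Condition (U) holds with $M=1$ and $\delta=1/2$. By Lemma 2,

$$
\hat v=\mathbb E_n[wz]/\mathbb E_n[w]+O(n^{-c}).
$$

Apply (2) to $g=we^{-z_0^\top z}$ and $g=wze^{-z_0^\top z}$. Together with Lemma 1, this shows that the objective in Algorithm 3(b) has gradient $O(n^{-c})$ at the feasible point $-z_0$.

The Hessian of the objective is the covariance of the $\hat z_i$ under weights with bounded ratios. It is at least $cI$ on the feasible set, by Lemma 1 and the spread condition. Strong convexity gives $\|\hat t+z_0\|\le n^{-c}$.

Now apply (2) to $g=e^{-z_0^\top z}p(z)$ for $p=1,z,zz^\top$, and use Lemma 1 again. We obtain $\int p\,d\hat F=\mathbb E_n[p(z)]+O(n^{-c})$. ∎

**Proof of Theorem 3(i).** Write $v=\vartheta^M$ and $\Delta=\Phi(\tau v)$. As $\eta$ is fixed, $\Delta$ and $\varepsilon$ have the same order.

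*Step 1: reduction to cells.* We have $|\bar y_l|\le1$ and $\varepsilon\le\Phi(\vartheta)<1$. So $|\chi_l-1|\le C\varepsilon$, and $\chi$ has Lipschitz constant at most $C\varepsilon/\ell_n$. By Jackson's theorem,

$$
\sup_{\mathbb B}|\tilde\chi-\chi|\le\frac{C\varepsilon}{\ell_n\sqrt{\log n}}=o(\varepsilon).
$$

Applying (S.4) to $p\tilde\chi$ gives

$$
\int p\,d\hat F-\mathbb E_n[p]=\sum_l\mathbb E_n\big[\psi_l\,p\,\{\chi_l(1-q)-1\}\big]+o(\varepsilon).
$$

The expression in braces is $O(\varepsilon)$. We may therefore replace $p$ in term $l$ by its value $p_l$ at a point of $\mathbb B\cap\operatorname{supp}\psi_l$, at total cost $O(\ell_n\varepsilon)$.

Put $F_l=\mathbb E_n[\psi_l]$ and $y_l^*=\mathbb E_n[\psi_lq]/(\varepsilon F_l)\in[-1,1]$. Then

$$
\int p\,d\hat F-\mathbb E_n[p]=\sum_lp_lF_l\,\frac{\varepsilon(\bar y_l-y_l^*)}{1-\varepsilon\bar y_l}+o(\varepsilon). \tag{S.5}
$$

Only $O(\ell_n^{-k})$ cells meet $\mathbb B$. So those with $F_l<1/\log n$ contribute $o(\varepsilon)$.

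*Step 2: an interval for $y_l^*$.* Let $F_l\ge1/\log n$. By Markov's inequality for polynomials, $q/\varepsilon$ has Lipschitz constant $O(M^2)$. Lemma 1 and (2) therefore give, uniformly in $l$,

$$
y_l=y_l'+o(1),\qquad y_l'=\frac{\mathbb E_n[e^{z_0^\top z+\xi}\psi_lq]}{\varepsilon\,\mathbb E_n[e^{z_0^\top z+\xi}\psi_l]}.
$$

Now

$$
\frac{1+y_l^*}{1-y_l^*}=\frac{\mathbb E_n[\psi_l(1+q/\varepsilon)]}{\mathbb E_n[\psi_l(1-q/\varepsilon)]},
$$

and both integrands are nonnegative. On the support of $\psi_l$, the weights $e^{z_0^\top z+\xi}$ vary by a factor of at most $e^{2\eta+O(\ell_n)}$. Inserting them changes the ratio by at most that factor. So either $y_l^*=y_l'=\pm1$, or

$$
|\operatorname{artanh}y_l^*-\operatorname{artanh}y_l'|\le\eta+O(\ell_n).
$$

By the addition formula for $\tanh$ and uniform continuity, $y_l^*$ is within $o(1)$ of the interval with endpoints $(y_l\pm\tau)/(1\pm\tau y_l)$. This interval has midpoint $\bar y_l$ and half-length $\tau(1-y_l^2)/(1-\tau^2y_l^2)$.

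*Step 3: the worst cell.* Substituting $\varepsilon=2v/(1+v^2)$, we get

$$
\frac{\varepsilon|\bar y_l-y_l^*|}{1-\varepsilon\bar y_l}\le\frac{2\tau v(1-y_l^2)}{(1+v^2)(1-\tau^2y_l^2)-2v(1-\tau^2)y_l}+o(\varepsilon).
$$

The denominator on the right equals

$$
(1+\tau^2v^2)(1-y_l^2)+(1-\tau^2)(v-y_l)^2 .
$$

Hence the fraction is at most $2\tau v/(1+\tau^2v^2)=\Delta$. Since $\sum_lF_l=1$, equation (S.5) gives $\|\hat\mu-\mu\|\le R\Delta+o(\varepsilon)$ and $\|\hat V-V\|_{\rm op}\le C\varepsilon$. ∎

### E Proofs of the lower bounds

We prove Theorems 1(ii) and 3(ii) together.

*Step 1: an invisible change in sociability.* Let $\omega_0<\dots<\omega_M$ be the points of $[1/\kappa,\kappa]$ at which $q(\omega_l)=(-1)^l\varepsilon$. Let $L_l$ be their Lagrange polynomials, and set

$$
\nu=\varepsilon\sum_{l=0}^ML_l(0)\,\delta_{\omega_l}.
$$

Then $\int p\,d\nu=\varepsilon p(0)$ whenever $\deg p\le M$. So $\nu$ has total mass $\varepsilon$ and annihilates $w,\dots,w^M$. The sign of $L_l(0)$ is $(-1)^l$, so taking $p=q$ shows that $|\nu|$ has mass one. The positive and negative parts $\nu^\pm$ thus have masses $(1\pm\varepsilon)/2$.

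Fix the friends' parameters, with $s\le Cd$. Let $Q_{w,z}$ be the law of the ties to $\mathcal S$ of a stranger with parameters $(w,z)$. With $v_i=\rho w_ie^{z_i^\top z}$,

$$
Q_{w,z}(a)=\prod_{i\in\mathcal S}\frac{(v_iw)^{a_i}}{1+v_iw},\qquad a\in\{0,1\}^{\mathcal S}.
$$

Put $r=(M+1)/\lambda$. Then $\rho r\to0$, and (L) gives $r\ge2\kappa$ when $c_*$ is small. The map $w\mapsto Q_{w,z}$ is holomorphic for complex $|w|\le r$, where

$$
\|Q_{w,z}\|_1=\prod_i\frac{1+v_i|w|}{|1+v_iw|}\le e^{C\lambda r}=e^{C(M+1)}.
$$

By Cauchy's estimate, its $m$th Taylor coefficient has $\ell_1$ norm at most $e^{C(M+1)}r^{-m}$. The constant coefficient does not depend on $z$, and $\nu$ annihilates the next $M$ terms. With $e_1$ the first coordinate vector, (L) gives

$$
\Big\|\int(Q_{w,Re_1}-Q_{w,-Re_1})\,d\nu(w)\Big\|_1\le4e^{C(M+1)}(\kappa/r)^{M+1}\le C^Mn^{-1-\delta}. \tag{S.6}
$$

Below we choose nonnegative measures $\nu_1,\nu_2$ whose masses sum to one and which satisfy $\nu_1-\nu_2=a\nu$ for some $a\in(0,1]$. Let $F^\circ$ be the law with $w=1$ and $z$ uniform on $\{\|z\|\le2c_0\}$. For $\zeta\in(0,1)$, define two laws for $(w,z)$ by

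$$
F_\pm=(1-\zeta)\big(\nu_1\otimes\delta_{\pm Re_1}+\nu_2\otimes\delta_{\mp Re_1}\big)+\zeta F^\circ .
$$

Their mean positions are $\pm(1-\zeta)Ra\varepsilon\,e_1$, and

$$
F_+-F_-=(1-\zeta)\,a\,\nu\otimes(\delta_{Re_1}-\delta_{-Re_1}). \tag{S.7}
$$

*Step 2: priors for Setting 1.* Fix any allowed configuration of friends. Take $\nu_1=\nu^+$, $\nu_2=\nu^-$ and $\zeta=(\log n)^{-1/2}$, so that $a=1$. Draw the strangers' parameters independently, all from $F_+$ or all from $F_-$. The component $F^\circ$ ensures the covariance condition w.h.p. By (S.6) and (S.7), the two laws of the view are within $C^Mn^{-\delta}$ in total variation.

*Step 3: priors for Setting 2.* Take $\zeta=c_0$, and put

$$
\eta'=\eta-1/\log n,\qquad\varphi=\operatorname{artanh}(\vartheta^M),\qquad B_1=\cosh(\eta'+\varphi),\qquad B_2=\cosh(\eta'-\varphi).
$$

Let $\bar\nu^\pm$ be $\nu^\pm$ normalized to mass one. Since $\varepsilon=\tanh2\varphi$, the measure $\nu$ is a positive multiple of $e^{2\varphi}\bar\nu^+-e^{-2\varphi}\bar\nu^-$. Define

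$$
\nu_1=\frac{B_1\big(e^{\varphi+\eta'}\bar\nu^++e^{-\varphi-\eta'}\bar\nu^-\big)}{2(B_1^2+B_2^2)},\qquad
\nu_2=\frac{B_2\big(e^{\varphi-\eta'}\bar\nu^++e^{-\varphi+\eta'}\bar\nu^-\big)}{2(B_1^2+B_2^2)}.
$$

Their masses are $B_1^2/(B_1^2+B_2^2)$ and $B_2^2/(B_1^2+B_2^2)$. Expanding the hyperbolic cosines gives

$$
\nu_1-\nu_2=\frac{\sinh2\eta'}{2(B_1^2+B_2^2)}\big(e^{2\varphi}\bar\nu^+-e^{-2\varphi}\bar\nu^-\big).
$$

Thus $\nu_1-\nu_2=a\nu$ for some $a\in(0,1]$. Comparing total masses,

$$
a\varepsilon=\frac{B_1^2-B_2^2}{B_1^2+B_2^2}=\Phi(\tanh\eta'\tanh\varphi)=(1+o(1))\,\Phi(\tau\vartheta^M).
$$

Draw the parameters of all $n$ nodes independently from $F_\pm$. Give each node the selection probability $\pi=\rho wg$, where

- $g=(d\nu_2/d\nu_1)^{1/2}(w)$ for a node from the $\nu_1$ component;
- $g=(d\nu_1/d\nu_2)^{1/2}(w)$ for a node from the $\nu_2$ component;
- $g=1$ for every other node.

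To see that Setting 2 allows these probabilities, take $w_0=1$ and

$$
z_0=\mp\frac{\log(B_1/B_2)}{2R}\,e_1 .
$$

We have $0\le\log(B_1/B_2)\le2\min(\eta',\varphi)$ and $2\varphi\le\log\kappa$, so $\|z_0\|\le1/c_0$. The density $d\nu_1/d\nu_2$ takes the two values $(B_1/B_2)e^{\pm2\eta'}$. Hence $|\log g-z_0^\top z|=\eta'$ on the first two components. On the others it equals $|z_0^\top z|\le\eta'$. The remaining difference $\operatorname{logit}\pi-\log\pi=O(\rho)$ is smaller than $\eta-\eta'$.

Under either prior, the event that a node is a friend with given parameters has measure

$$
\rho w\big\{(1-\zeta)\sqrt{\nu_1\nu_2}\otimes(\delta_{Re_1}+\delta_{-Re_1})+\zeta F^\circ\big\},
$$

where the square root is taken atom by atom. This measure has mean position zero, so the centering condition holds w.h.p. The component $F^\circ$ makes $[n]$ spread w.h.p.

The same display shows that $\mathcal S$ and the friends' parameters have the same joint law under both priors. Given them, the strangers are independent. Their two parameter laws differ by (S.7) divided by the probability of being a stranger, which is $1-O(\rho)$. Also $s\le Cd$ w.h.p. By (S.6), the joint laws of the view and the friends' parameters are at total variation distance $o(1)$.

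*Step 4: the risk for $b$.* Projection does not increase the loss, so we may assume $\|\hat b\|\le2R$. The vector $O^\top\hat b$ is determined by the view, the friends' parameters and any independent randomization.

Under the two priors, $b$ is within $O(n^{-c})$ in mean of two fixed points at distance $2(1-\zeta)Ra\varepsilon$. By Le Cam's two-point argument, the average of the two Bayes risks is at least

$$
(1-o(1))(1-\zeta)Ra\varepsilon-O(n^{-c}).
$$

The priors leave the parameter space with probability at most $n^{-c}$. This proves both lower bounds on $\mathcal R_b$.

*Step 5: the risk for $u$.* Let $F^*$ put mass $1/2$ on each of $(1/\kappa,Re_1)$ and $(\kappa,-R\kappa^{-2}e_1)$. Replace $F_\pm$ by $(F_\pm+F^*)/2$, with $g=1$ on the new component in Setting 2. Since $\int wz\,dF^*=0$, the arguments of Steps 2 and 3 are unchanged.

The mean positions are now $(m_0\pm m_1)e_1$, where

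$$
m_0=R(1-\kappa^{-2})/4,\qquad m_1=(1-\zeta)Ra\varepsilon/2 .
$$

The second moment $V_{11}$ of the first coordinate is the same under both laws, and $V_{11}\ge(1-\zeta)R^2/2+R^2/4$. So $u$ is within $O(n^{-c})$ in mean of

$$
u_\pm=(m_0\pm m_1)^2\{V_{11}-(m_0\pm m_1)^2\}.
$$

These values satisfy

$$
u_+-u_-=4m_0m_1\big(V_{11}-2m_0^2-2m_1^2\big)\ge m_0m_1R^2/2\ge c\vartheta^M .
$$

The two-point argument, with $\hat u$ truncated to $[0,4R^4]$, completes the proof. ∎

### F Proof of Corollary 1

(a) Here $\lambda=n^{2\gamma-1}$. The stated $M$ satisfies both (U) and (L) for small $\delta$ and large $n$.

(b) If $\lambda\ge n^{-o(1)}$, every fixed $M$ eventually satisfies (U), so $\mathcal R\to0$. Otherwise $\lambda\le n^{-a}$ along a subsequence, for some $a>0$. A fixed $M$ satisfies (L) along it.

(c) If $\lambda\ge a\log n$, then $M=\lfloor\min(a,c_*)\log n\rfloor$ satisfies (U) and gives a polynomial rate. If $\lambda=o(\log n)$ along a subsequence, then $M=\lfloor a\log n\rfloor$ eventually satisfies (L) for every small $a>0$. Hence $\mathcal R\ge n^{-o(1)}$ along that subsequence.

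(d) Let $M_n=\log n/\log(\lambda^{-1}\log n)$. It tends to infinity and is $o(\log n)$. If $M/M_n\to a>0$, then $M\log(M/\lambda)=(a+o(1))\log n$. Use (U) with $a=1-2\delta$ and (L) with $a=1+2\delta$, and let $\delta\downarrow0$. ∎
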